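# Sampling Smooth Graph Signals at Every Budget and Every SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting the nodes from which to reconstruct a noisy graph signal is a hard combinatorial problem. The general guarantees for solving it greedily vanish as the signal-to-noise ratio (SNR) grows, and universal lower bounds on the mean-square error (MSE) come with no sampling set that approaches them. This work addresses both issues for stationary signals whose power spectrum decreases with the Laplacian frequency, on arbitrary connected graphs with nonnegative weights. First, a universal upper bound is proved for every budget $k$, together with a polynomial-time method that meets it. When the spectrum rolls off at most polynomially, as every Matérn spectrum does, $k$ noiseless samples are as accurate as the best $k$ linear measurements, up to a factor that depends only on the roll-off order. For general covariances this factor is $k+1$. Second, for the same spectra, unmodified greedy sampling is shown to converge geometrically to within $1+\epsilon$ of the optimal $k$-sample MSE, at a rate that depends on neither the graph nor the SNR. A randomized scheme attains a constant factor with $\lceil(1+\epsilon)k\rceil$ samples. Examples show that neither the roll-off condition nor the oversampling of greedy search can be dropped.

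## I. Introduction

Graph signal processing studies data indexed by the nodes of a network. One of its basic tasks is to recover a signal from its values on a few nodes [1], [2]. When the samples are noisy or the signal is not exactly bandlimited, the quality of the result depends strongly on which nodes are chosen.

Chamon and Ribeiro [3] posed this choice as a Bayesian estimation problem. They derived a lower bound on the MSE of every sampling set. They also showed that $\ell$ greedy steps leave at most a fraction $e^{-\alpha\ell/k}$ of the initial gap to the best $k$-set. Their bound on $\alpha$, however, tends to zero as the SNR grows. This leaves two questions. What MSE can $k$ samples actually achieve? And why does greedy sampling keep working at high SNR?

Later analyses of greedy search for general linear models also degrade with the SNR [4], [5], and a dependence on the signal strength is unavoidable in that generality [6]. Two special cases are better understood. For Gaussian free fields, whose precision matrix is a grounded Laplacian, the MSE is supermodular [7], [8]. Without noise, sequential selection can be compared directly with the eigenvalues of the covariance [9], [10]. Neither argument covers noisy samples of smoother signals. Guarantees based on convex relaxation require a budget above the dimension [11] or the effective dimension [12] of the problem.

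The first question is delicate even without noise. No $k$ linear measurements have an MSE below the sum $\tau_k$ of the covariance eigenvalues beyond the $k$ largest. Volume sampling achieves $(k+1)\tau_k$ with $k$ nodes, and this factor is tight for general covariances [13]. Constant factors are known with $2k$ nodes [14], or when the eigenvalues decay regularly with their index [15]. The latter condition excludes the spectral gaps of graphs with communities.

In this work, we exploit the nonnegativity of the edge weights. For every nonincreasing power spectrum, we give a universal upper bound that is attained with exactly $k$ nodes (Section III). For spectra with polynomial roll-off, it matches the lower bound up to a constant on every graph in the noiseless case, and on every graph of bounded coherence at any SNR. For the same spectra, we then prove that the greedy algorithm of [3] has a guarantee independent of both the graph and the SNR (Section IV). Section V shows the limits of these results.

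Our proofs borrow several tools. The graph decomposition builds on the localization of spectral embeddings [16] and on recursive partitioning into expanders [17], [18], although the losses in $k$ found in [16], [18] must be avoided here. We use determinantal distributions with partition constraints [19] and the locally stationary distributions of [20]. Comparing a greedy step with a fractional design goes back to Wynn [21].

**Notation**: For a node set $S$, $1_S$ is its indicator vector and $D_S=\operatorname{diag}(1_S)$. Set subscripts denote submatrices, $\preceq$ is the positive semidefinite (PSD) order, and $(a)_+=\max(a,0)$. For a PSD matrix $M$ with $M_{SS}$ invertible, we write $M/S=M-M_{:,S}M_{SS}^{-1}M_{S,:}$. This matrix has the size of $M$ and satisfies $0\preceq M/S\preceq M$. Running times assume exact arithmetic and eigendecompositions.

## II. Sampling and Interpolation of Smooth Graph Signals

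Consider a connected undirected graph with nonnegative weights on a set $V$ of $n$ nodes. Its combinatorial Laplacian $L$ has eigenvalues, or frequencies, $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Let $N(t)$ count the frequencies that are at most $t$, and let $P_{>t}$ project onto those above $t$. Recall that $e^{-tL}$ is symmetric and entrywise positive with unit row sums for all $t>0$.

### A. Graph signal interpolation

The signal $x\in\mathbb R^n$ has zero mean and covariance $\Sigma=g(L)$, where the *power spectrum* $g:[0,\infty)\to[0,\infty)$ is nonincreasing. We observe entries of $y=x+w$, where $w$ is white noise of variance $\sigma^2\ge0$, uncorrelated with $x$. The best linear estimate of $x$ from $y_S$ has error covariance
$$K(S)=\Sigma-\Sigma_{:,S}(\Sigma_{SS}+\sigma^2I)^\dagger\Sigma_{S,:},$$
and $\mathrm{MSE}(S)=\operatorname{Tr}K(S)$. When $\Sigma\succ0$ and $\sigma>0$, we have $K(S)=(\Sigma^{-1}+\sigma^{-2}D_S)^{-1}$ [3].

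We say that $g$ has *order* $s\ge1$ if it is also continuous and positive, and
$$g(a\lambda)\ge a^{-s}g(\lambda)\qquad\text{for all }a\ge1,\ \lambda\ge0.\tag{1}$$
Examples are the Matérn spectra $(b+\lambda)^{-s}$ [22] and the Butterworth spectra $1/(1+(\lambda/b)^s)$, for any $b>0$. Condition (1) does not restrict the graph, so the eigenvalues of $\Sigma$ may have arbitrarily large gaps.

### B. Sampling set selection

For a budget $1\le k<n$, let $\mathrm{OPT}_k=\min_{|S|\le k}\mathrm{MSE}(S)$. Since $\Sigma-K(S)$ has rank at most $k$, Weyl's inequalities give
$$\mathrm{OPT}_k\ge\tau_k:=\sum_{j>k}g(\lambda_j).\tag{2}$$
Adding a node $v\notin S$ reduces the MSE by
$$\Delta_v(S)=\frac{\|K(S)1_v\|^2}{K(S)_{vv}+\sigma^2}.\tag{3}$$
Greedy sampling starts from $\mathcal G_0=\emptyset$ and forms $\mathcal G_{\ell+1}$ by adding a node that maximizes $\Delta_v(\mathcal G_\ell)$.

## III. Matching Universal Bounds on the Interpolation MSE

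In this section, we bound $\mathrm{OPT}_k$ from both sides. For $D\ge1$, define
$$\Phi_k(D)=\sum_{j\le k}\min\Big\{g(\lambda_j),\frac{n\sigma^2}{k}\Big\}+\sum_{j>k}g(\lambda_j/D).$$
The *coherence* $\mu$ of the graph is the maximum of $nP_{vv}/\operatorname{rank}P$ over the nodes $v$ and the projectors $P$ onto eigenspaces of $L$. It equals $1$ on vertex-transitive graphs.

**Theorem 1.** *There is an absolute constant $C$ such that, for every graph, nonincreasing spectrum, noise level, and budget,*
$$\max\Big\{\tau_k,\frac{\Phi_k(1)}{\mu+2}\Big\}\le\mathrm{OPT}_k\le C\,\Phi_k(C).\tag{4}$$
*If $M=\Sigma+\sigma^2I\succ0$, a set of $k$ nodes meeting the upper bound can be found in expected time polynomial in $n$ and $\log\operatorname{cond}(M)$.*

The upper bound does not involve the eigenvectors of the graph. Without noise, it says that restricting measurements to nodes costs only a constant factor and a constant dilation of the frequency axis. Under (1), the dilation itself costs at most $C^s$, which gives the following.

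**Corollary 1.** *If $g$ has order $s$, the set $S$ found in Theorem 1 satisfies $\mathrm{MSE}(S)\le C^{s+1}(\mu+2)\,\mathrm{OPT}_k$ at every SNR. If $\sigma=0$, then on every graph*
$$\tau_k\le\mathrm{OPT}_k\le\mathrm{MSE}(S)\le C^{s+1}\tau_k .$$

The difficulty is that no sample can be wasted, since $\tau_{k-1}/\tau_k$ may be arbitrarily large. We split the graph into clusters, which need one sample each, and a remainder whose eigenvalue count grows fast enough to pay for oversampling.

### A. Stratified volume sampling

The first lemma shows that volume sampling within a set leaves no dominant error direction in that set.

**Lemma 1.** *Let $G\succeq0$ with $G_{UU}\succ0$, let $0\le b\le|U|$, and put*
$$H=\sum_{T\subseteq U,\,|T|=b}\det(G_{TT})\,(G/T).$$
*Then $a^THa\le\operatorname{Tr}(D_UH)/(b+1)$ for every unit vector $a$ supported on $U$.*

*Proof.* Let $E_b$ denote the sum of the $b\times b$ principal minors, which is invariant under orthogonal changes of basis. For $v\in U\setminus T$, the product $\det(G_{TT})(G/T)_{vv}$ is the principal minor on $T\cup\{v\}$. Hence $\operatorname{Tr}(D_UH)=(b+1)E_{b+1}(G_{UU})$.

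Let $G'=G-Gaa^TG/(a^TGa)$, and let $\xi$ have covariance $G$. Expanding the covariance determinant of $(\xi_T,a^T\xi)$ in two ways gives
$$\det(G_{TT})\,a^T(G/T)a=(a^TGa)\det(G'_{TT}).$$
Thus $a^THa=(a^TGa)E_b(G'_{UU})$. In an orthonormal basis of $\mathbb R^U$ that starts with $a$, this is the sum of those principal minors of $G_{UU}$ of size $b+1$ that contain the first index. It is therefore at most $E_{b+1}(G_{UU})$. ∎

Now take disjoint cells $U_i$ and counts $0\le b_i\le|U_i|$ with $\sum_ib_i<n$. A set is *stratified* if it consists of $b_i$ nodes from each $U_i$. Let $P_i$ be an orthogonal projector supported on $U_i$, of rank at most $(b_i+1)/2$.

**Lemma 2.** *Let $M\succ0$ and $X=\sum_i\gamma_i(D_{U_i}-2P_i)$ with $0\le\gamma_i\le\gamma$. There is a stratified set $S$ such that $G=M/S$ satisfies*
$$\operatorname{Tr}(XG)\ge-\tfrac18\operatorname{Tr}G.\tag{5}$$
*It can be found in expected time polynomial in $n$, $\gamma$, and $\log\operatorname{cond}(M)$.*

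*Proof.* Fix $i$ and $A=S\setminus U_i$, and write $T=S\cap U_i$. Then $M/S=(M/A)/T$ and $\det M_{SS}=\det M_{AA}\det (M/A)_{TT}$. Applying Lemma 1 to $M/A$ and an orthonormal basis of the range of $P_i$ gives
$$\sum_T\det(M_{SS})\operatorname{Tr}\big[(D_{U_i}-2P_i)(M/S)\big]\ge0.\tag{6}$$
Multiply by $\gamma_i$ and sum over $A$ and $i$. It follows that some stratified $S$ has $\operatorname{Tr}[X(M/S)]\ge0$. The algorithm is given in Appendix B. ∎

### B. Clusters at a given frequency

Fix $t>0$ and let
$$B=L(L+tI)^{-1},\qquad \mathcal E(f)=f^TBf.$$
Since $B=I-t\int_0^\infty e^{-ut}e^{-uL}du$, it is the Laplacian of a complete graph with positive weights. Its eigenvalues are $\lambda_j/(\lambda_j+t)$. Hence $B\preceq I$ and
$$B\preceq\delta I+P_{>\delta t}\qquad\text{for all }\delta>0.\tag{7}$$
We use the absolute constants $\epsilon_0=2^{-19}$, $\Gamma=2^{21}$, $C_1=2^{42}$, and $R=4C_1(\Gamma+1)$.

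**Lemma 3.** *One can find in polynomial time a partition of $V$ into clusters $U_1,\dots,U_m$ and a possibly empty remainder $W$ such that, with $\Pi_i=1_{U_i}1_{U_i}^T/|U_i|$:*

*(i) $\mathcal E(1_{U_i})\le|U_i|/4$ for every $i$;*

*(ii) $\sum_i(D_{U_i}-\Pi_i)\preceq\Gamma B$;*

*(iii) if $B_{WW}$ has exactly $r$ eigenvalues at most $\epsilon_0$, then it has at least $2r$ eigenvalues at most $1/4$.*

The proof is in Appendix A. Let $P_0$ project onto the $r$ low eigenvectors in (iii), extended by zero outside $W$. Write $\Pi_J=\sum_{i\in J}\Pi_i$ and $\Pi=\sum_{i=1}^m\Pi_i$.

**Lemma 4.** *This partition satisfies*
$$I\preceq P_0+C_1(\Pi+B),\tag{8}$$
$$m+2r\le N(t),\qquad m+r\ge N(t/R).\tag{9}$$

*Proof.* Split a vector as $f=f'+f''$, where $f'=D_Wf$. The definition of $P_0$, the bound $B\preceq I$, and (ii) give, respectively,
$$\|f'\|^2\le f^TP_0f+\mathcal E(f')/\epsilon_0,\quad \mathcal E(f')\le2\mathcal E(f)+2\|f''\|^2,\quad\|f''\|^2\le f^T\Pi f+\Gamma\mathcal E(f).$$
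Combining them proves (8).

Each edge meets at most two members of a family of disjoint sets. Hence $\mathcal E(\sum_if_i)\le2\sum_i\mathcal E(f_i)$ for disjointly supported $f_i$. By (i) and (iii), we then have $\mathcal E(f)\le\|f\|^2/2$ on a subspace of dimension $m+2r$. Since $\lambda/(\lambda+t)\le1/2$ exactly when $\lambda\le t$, this gives $m+2r\le N(t)$.

If $m+r<N(t/R)$, some $f\ne0$ with frequencies at most $t/R$ has $P_0f=\Pi f=0$. Then (8) yields $\|f\|^2\le(C_1/R)\|f\|^2$, a contradiction. ∎

To meet every budget exactly, we must sometimes leave clusters unsampled.

**Lemma 5.** *Let $\beta=1/(4R^2)$ and $C_2=16(\Gamma+1)/\beta$. If $m-N(2\beta t)\ge8e$ for an integer $e\ge1$, one can find in expected polynomial time a set $J$ of $e$ cluster indices such that $\Pi_J\preceq C_2(\Pi_{J^c}+B)$.*

*Proof.* For $c\in\mathbb R^m$, let $f_c$ minimize $\mathcal E$ among the vectors equal to $c_i$ on each $U_i$. The map $c\mapsto f_c$ is linear. Contractions and Schur complements of Laplacians are Laplacians [23], so
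$$\mathcal E(f_c)=\sum_{i<j}b_{ij}(c_i-c_j)^2\quad\text{with }b_{ij}\ge0.$$
The degrees $d_i=\sum_jb_{ij}$ satisfy $d_i\le\mathcal E(1_{U_i})\le|U_i|/4$.

Call $i$ *light* if $d_i\le\beta|U_i|/2$, and *heavy* otherwise. For $c$ supported on light indices, $\mathcal E(f_c)\le2\sum_id_ic_i^2\le\beta\|f_c\|^2$. Since $B$ has at most $N(2\beta t)$ eigenvalues at most $\beta$, at least $8e$ indices are heavy.

Mark each heavy index independently with probability $1/2$. Keep a marked $i$ if at least half of $d_i$ goes to unmarked indices. By symmetry, each heavy index is kept with probability at least $1/4$. So with probability at least $1/7$, an eighth or more of them are kept. Let $J$ consist of $e$ kept indices.

Given $f$, let $c$ list its cluster means. The vector $f-\sum_i(D_{U_i}-\Pi_i)f$ equals $c_i$ on $U_i$, so (ii) gives $\mathcal E(f_c)\le2(\Gamma+1)\mathcal E(f)$. Therefore
$$\frac\beta4f^T\Pi_Jf\le\sum_{i\in J,\,j\notin J}b_{ij}c_i^2\le2\mathcal E(f_c)+2\sum_{j\notin J}d_jc_j^2\le4(\Gamma+1)\mathcal E(f)+\tfrac12f^T\Pi_{J^c}f.\qquad∎$$

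### C. Proof of Theorem 1

The main step is the noiseless case.

**Proposition 1.** *There is an absolute constant $C_3\ge1$ with the following property. If $h$ is nonincreasing and $M=h(L)\succ0$, one can find, within the time stated in Theorem 1, a set $S$ with $|S|\le k$ and*
$$\operatorname{Tr}(M/S)\le C_3\sum_{j>k}h(\lambda_j/C_3).$$

*Proof.* Consider the partition at a frequency $t$, a set $J$ of cluster indices, and a number $\gamma\ge1$ such that
$$I\preceq P_0+\gamma(\Pi_{J^c}+B).\tag{10}$$
Assign $2r$ samples to $W$ and one sample to each cluster outside $J$. Provided $m-|J|+2r\le k$, apply Lemma 2 with
$$X=\tfrac12(D_W-2P_0)+\gamma\sum_{i\notin J}(D_{U_i}-2\Pi_i)\preceq\tfrac12I-P_0-\gamma\Pi_{J^c}+\gamma\Gamma B.\tag{11}$$
Put $a=\gamma(\Gamma+1)$. By (10), $X\preceq-I/2+aB$. Using (7) and (5), the resulting $G=M/S$ satisfies
$$X+\tfrac14I\preceq aP_{>t/(4a)},\qquad\operatorname{Tr}G\le8\operatorname{Tr}\big[(X+\tfrac14I)G\big].\tag{12}$$
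It remains to choose $t$, $J$, and $\gamma$. Let $\lambda=\lambda_{k+1}$, $e=N(R\lambda)-k\ge1$, and $q=N(\lambda/(2R))\le k$.

*Case 1: $k-q\le9e$.* Take $t=\lambda/2$, $J=\emptyset$, and $\gamma=C_1$, so that $4a=R$. Then (10) is (8), and the number of samples is at most $N(\lambda/2)\le k$. From (12) and $G\preceq M$,
$$\operatorname{Tr}G\le2R\sum_{j>q}h(\lambda_j)\le2R\Big[\sum_{j>k}h(\lambda_j)+9e\,h\big(\lambda/(2R)\big)\Big].\tag{13}$$

*Case 2: $k-q>9e$.* Take $t=R\lambda$. By (9), $m+2r\le k+e$ and $m+r\ge k+1$. Hence $r<e$ and $m>k-e$, so $m-q\ge8e$. Since $2\beta t=\lambda/(2R)$, Lemma 5 supplies a set $J$ of size $e$. The number of samples is $m-e+2r\le k$, and (10) holds with $\gamma=C_1(1+C_2)$.

Let $\lambda'=t/(4a)=\lambda/(1+C_2)$ and $X'=X+I/4-aP_{>\lambda}$. By (12), $X'\preceq aP_{>\lambda'}$. In addition, (8) and (7) give
$$\gamma\Pi_{J^c}\succeq\frac{\gamma}{C_1}(I-P_0)-\gamma B-\gamma\Pi_J,\qquad aB\preceq\frac{\gamma}{4C_1}I+aP_{>\lambda}.$$
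Substituting these into (11) yields
$$X'\preceq\tfrac34(1-\gamma/C_1)I+(\gamma/C_1)P_0+\gamma\Pi_J .$$
Since $\gamma\ge C_1$, the matrix $X'$ has at most $r+e\le2e$ positive eigenvalues. The same is true of $G^{1/2}X'G^{1/2}$, and each of its eigenvalues is at most $a\|P_{>\lambda'}GP_{>\lambda'}\|\le a\,h(\lambda')$. Hence (12) gives
$$\operatorname{Tr}G\le8a\Big[\sum_{j>k}h(\lambda_j)+2e\,h(\lambda')\Big].\tag{14}$$

Finally, $\lambda_j\le R\lambda$ for $k<j\le k+e$. Thus $e\,h(\lambda/c)\le\sum_{j>k}h(\lambda_j/(cR))$ for every $c\ge1$. Inserting this into (13) and (14) completes the proof. ∎

*Upper bound in (4).* Suppose that $M=\Sigma+\sigma^2I\succ0$. The remaining case follows by letting $\sigma\downarrow0$, because the MSE is nondecreasing in $\sigma$. Put $\theta=n\sigma^2/k$, and let $p$ count the indices with $g(\lambda_j)>\theta$.

If $p>k/4$, apply Proposition 1 with $h=g+\sigma^2$. We have $K(S)_{vv}\le(M/S)_{vv}$ for $v\notin S$ and $K(S)_{vv}\le\sigma^2$ for $v\in S$. Moreover, the first sum in $\Phi_k$ is at least $n\sigma^2/4$. Hence
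$$\mathrm{MSE}(S)\le C_3\sum_{j>k}g(\lambda_j/C_3)+C_3n\sigma^2\le4C_3\Phi_k(C_3).$$

If $p\le k/4$, then $\Phi_k(1)=p\theta+\tau_p$. Draw a $k$-set $S$ with probability proportional to $\det M_{SS}$, which takes polynomial time [24]. Let $\bar G=\mathbb E[M/S]$, and let $P$ project onto the first $p$ eigenvectors. Lemma 1 with $U=V$ gives $\operatorname{Tr}(P\bar G)\le(p/k)\operatorname{Tr}\bar G$. Since $\operatorname{Tr}[(I-P)\bar G]\le\tau_p+n\sigma^2$, we obtain $\operatorname{Tr}(P\bar G)\le(\tau_p+4p\theta)/3$.

Let $\hat y$ be the best linear estimate of $y$ from $y_S$. Then $x-P\hat y=(I-P)x+P(y-\hat y)-Pw$, so
$$\mathbb E\,\mathrm{MSE}(S)\le\tau_p+2\operatorname{Tr}(P\bar G)+2p\sigma^2\le5\Phi_k(1).$$
By Markov's inequality, redrawing until $\mathrm{MSE}(S)\le10\Phi_k(1)$ takes at most two draws on average. Since $\Phi_k$ is nondecreasing, $C=\max(4C_3,10)$ serves in both cases.

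*Lower bound in (4).* By (2), we may assume $\sigma>0$. Let $u_j$ be orthonormal eigenvectors of $L$. Applying the inequality $(A^{-1})_{jj}\ge1/A_{jj}$ on the range of $\Sigma$ gives
$$u_j^TK(S)u_j\ge\big(g(\lambda_j)^{-1}+\sigma^{-2}u_j^TD_Su_j\big)^{-1}$$
whenever $g(\lambda_j)>0$. The average of $u_j^TD_Su_j$ over each eigenspace is at most $\mu k/n$. By Jensen's inequality, $\mathrm{MSE}(S)\ge(1+\mu)^{-1}\sum_j\min\{g(\lambda_j),\theta\}$. Together with (2), this gives $\Phi_k(1)\le(\mu+2)\mathrm{OPT}_k$. ∎

## IV. Near-Optimal Sampling Set Selection at Every SNR

When the coherence is large, a few nodes may be far more informative than the rest, and the two sides of (4) can separate. This section therefore compares sampling schemes directly with $\mathrm{OPT}_k$, with no assumption on the coherence.

### A. Near-optimality of greedy sampling

For $0<\epsilon\le1$, set $\eta=\epsilon/10$ and $\rho=\eta^2(\eta/s)^s$.

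**Theorem 2.** *Let $g$ have order $s$. For every graph, every $\sigma\ge0$, every budget $k$, and every $\ell\le n$,*
$$\mathrm{MSE}(\mathcal G_\ell)\le(1+\epsilon)\,\mathrm{OPT}_k+e^{-\alpha\ell/k}\,\mathrm{MSE}(\emptyset),\qquad\alpha=\rho/3.\tag{15}$$

Inequality (15) has the exponential form of [3, Thm. 3]. At the price of the factor $1+\epsilon$, its rate no longer depends on the SNR, the graph, or the dynamic range of the prior. The algorithm uses neither $k$ nor $\epsilon$, so a single greedy run satisfies (15) for all of their values at once.

The proof relies on *fractional designs*. For a diagonal matrix $Z=\operatorname{diag}(z_v)\succeq0$, let $K[Z]=(\Sigma^{-1}+Z)^{-1}$. This is the error covariance when each node $v$ is observed with precision $z_v$. The next lemma shows that an optimal set can be replaced by a design whose precisions stay bounded however small the noise is.

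**Lemma 6.** *Let $g$ have order $s$, let $\sigma>0$, and write $F^\star=\mathrm{OPT}_k$. There is a fractional design such that*
$$\sum_vz_v\le\frac k{\sigma^2},\qquad z_v\le\min\Big\{\frac1{\sigma^2},\frac{k}{\rho F^\star}\Big\},\qquad\operatorname{Tr}K[Z]\le(1+\epsilon)F^\star.\tag{16}$$

*Proof of Theorem 2.* First let $\sigma>0$, and put $\bar F=(1+\epsilon)F^\star$. Take any set $A$ for which $K=K(A)$ has trace $F>\bar F$. Let $Z'$ be the design of Lemma 6 with its entries on $A$ set to zero. Because $z_v\le\sigma^{-2}$, the matrix $H=K^{-1}+Z'$ satisfies $H\succeq\Sigma^{-1}+Z$. Thus $\operatorname{Tr}H^{-1}\le\bar F$, and the Cauchy–Schwarz inequality gives
$$F^2\le\operatorname{Tr}(H^{-1})\operatorname{Tr}(KHK)\le\bar F\Big(F+\sum_{v\notin A}z_v\|K1_v\|^2\Big).$$
By (16), we also have $\sum_{v\notin A}z_v(K_{vv}+\sigma^2)\le kF/(\rho F^\star)+k$. The largest of the ratios (3) is at least the ratio of these weighted sums. Therefore
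$$\max_{v\notin A}\Delta_v(A)\ge\frac{F(F-\bar F)/\bar F}{kF/(\rho F^\star)+k}\ge\frac{F-\bar F}{k(2/\rho+1)}\ge\frac\alpha k(F-\bar F).\tag{17}$$
Since $\Sigma\succ0$, both ends of (17) are continuous at $\sigma=0$ for fixed $A$, so the inequality holds there too. Each greedy step thus multiplies $(\mathrm{MSE}-\bar F)_+$ by at most $1-\alpha/k$, which proves (15). ∎

### B. Proof of Lemma 6

The idea is to let the optimal samples diffuse on the graph. Let $S$ be an optimal $k$-set, and put $\theta_0=\eta F^\star/k$ and $\theta=\rho F^\star/k$.

*High frequencies.* Let $Q$ project onto eigenvectors of $\Sigma$ with eigenvalues at most $\theta_0$. The matrix $Q(\Sigma-K(S))Q$ has rank at most $k$ and norm at most $\theta_0$. Hence, for every design $Z$,
$$\operatorname{Tr}(QK[Z])\le\operatorname{Tr}(Q\Sigma)\le\operatorname{Tr}(QK(S))+\eta F^\star.\tag{18}$$
If $g(0)\le\theta_0$, take $Q=I$ and $Z=0$ to finish. Otherwise, let $\omega$ be the largest point of $(0,\lambda_n]$ with $g(\omega)\ge\theta_0$, and take $Q=P_{>\omega}$ and $P=I-Q$. By (2), $\operatorname{rank}P\le k+F^\star/\theta_0\le2k/\eta$. Since $\rho\le\eta^3$,
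$$\theta\operatorname{rank}P\le2\eta^2F^\star.\tag{19}$$

*Diffusion.* Let $T=e^{-\eta L/\omega}$ and $\bar Z=\sigma^{-2}\operatorname{diag}(T1_S)$. The diagonal entries of $\bar Z$ lie in $(0,\sigma^{-2}]$ and sum to $k/\sigma^2$. Define
$$Z=(\bar Z^{-1}+\theta I)^{-1},$$
which satisfies the first two conditions in (16). Jensen's inequality gives $\sum_{v\in S}(Tf)_v^2\le\sum_u(T1_S)_uf_u^2$ for every $f$, that is, $\sigma^{-2}TD_ST\preceq\bar Z$.

The matrix $\tilde\Sigma=T^{-1}\Sigma T^{-1}\succeq\Sigma$ has eigenvalues $g(\lambda_j)e^{2\eta\lambda_j/\omega}$. Those with $\lambda_j\le\omega$ are at least $\theta_0\ge\theta/\eta$. For $\lambda_j=a\omega$ with $a>1$, condition (1) and the bound $e^{\eta a}\ge(\eta a/s)^s$ show that they are at least $\theta_0(\eta/s)^s=\theta/\eta$. Hence $\tilde\Sigma\succeq(1-\eta)\Sigma+\theta I$, and
$$K(S)=T\big(\tilde\Sigma^{-1}+\sigma^{-2}TD_ST\big)^{-1}T\succeq TK'T,$$
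where $K'=\big([(1-\eta)\Sigma+\theta I]^{-1}+\bar Z\big)^{-1}$. Since $TPT\succeq e^{-2\eta}P$,
$$\operatorname{Tr}(PK')\le e^{2\eta}\operatorname{Tr}(PK(S)).\tag{20}$$

*Low frequencies.* Let $x'$, $\xi$, and $\zeta$ be independent centered vectors with covariances $(1-\eta)\Sigma$, $\theta I$, and $\bar Z^{-1}$. From the observation $x'+\xi+\zeta$, the best linear estimate of $x'+\xi$ has error covariance $K'$. The best linear estimate of $x'$ has error covariance
$$\big((1-\eta)^{-1}\Sigma^{-1}+Z\big)^{-1}\succeq(1-\eta)K[Z].$$
The first estimate can also be used for $x'$, at the cost of the additional error $\xi$. The triangle inequality, (19), and (20) therefore give
$$\sqrt{(1-\eta)\operatorname{Tr}(PK[Z])}\le e^\eta\sqrt{\operatorname{Tr}(PK(S))}+\eta\sqrt{2F^\star}.$$
Square this inequality, divide by $1-\eta$, and add (18). For $\eta\le1/10$, we obtain
$$\operatorname{Tr}K[Z]\le\Big(\frac{(e^\eta+\sqrt2\,\eta)^2}{1-\eta}+\eta\Big)F^\star\le(1+10\eta)F^\star.\qquad∎$$

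### C. A constant factor with little oversampling

To reach a constant multiple of $\mathrm{OPT}_k$, the bound (15) asks for order $k\log(\mathrm{MSE}(\emptyset)/\mathrm{OPT}_k)$ samples. Rounding the design of Lemma 6 removes the logarithm.

**Corollary 2.** *Let $g$ have order $s$, let $\sigma>0$, and let $0<\delta\le1$. On every graph, a randomized polynomial-time algorithm returns at most $\lceil(1+\delta)k\rceil$ nodes whose MSE is, with probability at least $1/4$, at most $4800\,(10s)^s\delta^{-1}\mathrm{OPT}_k$.*

*Proof.* We use the following result of [12]. For $p\in[0,1]^n$ and $Z=\sigma^{-2}\operatorname{diag}(p)$, the law
$$\Pr(S)\propto\det(\Sigma^{-1}+\sigma^{-2}D_S)\prod_{v\in S}p_v\prod_{v\notin S}(1-p_v)$$
is a determinantal point process that can be sampled in polynomial time. It satisfies $\mathbb EK(S)\preceq K[Z]$ and $\mathbb E|S|\le\sum_vp_v+\operatorname{Tr}(ZK[Z])$.

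Take $\epsilon=1$, so that $1/\rho=100(10s)^s$. Guess $a\in[F^\star/2,F^\star]$ by trying a dyadic grid from $\mathrm{MSE}(V)$ to $\mathrm{MSE}(\emptyset)$. Minimize the convex function $\operatorname{Tr}K[Z]$, to within a factor of two, under the first two constraints of (16) with $a$ in place of $F^\star$. By Lemma 6, the value found is at most $4F^\star$.

Multiply this design by $\rho\delta/3$. The new design $Z$ satisfies
$$\operatorname{Tr}K[Z]\le\frac{12F^\star}{\rho\delta},\qquad\sum_v\sigma^2z_v\le\frac{\delta k}3,\qquad z_v\le\frac{2\delta k}{3F^\star}.$$
By (2), $\operatorname{Tr}(ZK[Z])\le\sum_j\min\{1,g(\lambda_j)\max_vz_v\}\le k+2\delta k/3$. Hence $\mathbb E|S|\le(1+\delta)k$.

The size of a determinantal point process is distributed as a sum of independent Bernoulli variables. It is therefore at most the ceiling of its mean with probability at least $1/2$ [25]. The MSE is at most four times its mean with probability at least $3/4$. Returning the best set within the size limit over all guesses proves the claim. ∎

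## V. Examples

### A. The frequency dilation is necessary

The complete bipartite graph with two sides of size $n/2$ and weights $2/n$ has frequencies $0,1,\dots,1,2$. Its top eigenvector has entries $\pm1/\sqrt n$. Let $g=1$ on $[0,1]$ and $g=\delta<1$ beyond, and take $\sigma=0$ and $k=n-1$. Whichever node $v$ is left out, the MSE is
$$1/(\Sigma^{-1})_{vv}=n\delta/(1+(n-1)\delta).$$
On the other hand, $\Phi_k(D)=\delta$ for every $D<2$. Letting $\delta\to0$ shows that no dilation below $2$ can serve in (4).

### B. Greedy sampling must oversample

Take two cliques of $q$ nodes each, and a hub joined by a unit edge to one node of each clique. Let $g=(b+\lambda)^{-1}$ and $\sigma=0$. As $b\to0$, the MSE of a nonempty set $S$ tends to the sum of the effective resistances from all nodes to $S$.

Now let the weights inside the cliques grow. Sampling the hub gives MSE $2q$, while any other node gives $2q+1$. So greedy search takes the hub first, and $\mathrm{MSE}(\mathcal G_2)\to q$. One node in each clique gives $1/2$. Greedy search therefore cannot replace the method of Corollary 1.

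### C. Greedy sampling needs the roll-off condition

Let $n$ be even and $\delta=n^{-1/6}$, and single out four special nodes. Define orthonormal vectors as follows. The vector $u_1$ is constant. The vector $u_2$ equals $\delta^2(1,-1,1,-1)$ on the special nodes, and has entries of equal size and balanced signs elsewhere. The vector $u_3$ equals $(1,1,-1,-1)/2$ on the special nodes and vanishes elsewhere. These are the three lowest modes of the graph Laplacian
$$L=I-u_1u_1^T-(2u_2u_2^T+u_3u_3^T)/(4n).$$
Take the bandlimited prior $\Sigma=u_1u_1^T+u_2u_2^T+\delta^2u_3u_3^T$ and $\sigma^2=\delta^5$.

Fix $\ell$ and let $n\to\infty$. As long as only ordinary nodes have been sampled, (3) equals $(2+o(1))\delta$ at ordinary nodes and $O(\delta^2)$ at special ones. Hence $\mathrm{MSE}(\mathcal G_\ell)\to2$. The difference between the first two special nodes reveals $u_2^Tx$ with error variance $\delta/2$, so $\mathrm{OPT}_2\le1+o(1)$.

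Thus (15) with $\epsilon=1/2$ fails for every fixed $\alpha>0$ over the class of all nonincreasing spectra. This is the suppressor effect known from regression [26], which Lemma 6 controls under (1).

## VI. Conclusion

This work gave two guarantees for sampling smooth graph signals. Theorem 1 bounds the best achievable MSE at every budget in terms of the spectrum alone. For spectra of finite order, the bound is tight up to a constant without noise, and up to a constant times the coherence with noise. Theorem 2 shows that, for the same spectra, greedy sampling approaches the optimum at a rate independent of the graph and the SNR. The constants were not optimized, and the one in Theorem 1 is far too large for numerical use. It remains open to find their best values, to treat noise that varies across nodes, and to decide whether a single ordering of the nodes can satisfy Corollary 1 for all budgets.

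## Appendix A: Proof of Lemma 3

Let $c_{uv}=-B_{uv}$ be the edge weights of $B$. All weighted degrees are at most one. Cheeger's inequality therefore takes the following two forms, each realized by a sweep over level sets [16].

* For $f\ne0$, some nonempty $U\subseteq\operatorname{supp}f$ has $\mathcal E(1_U)\le\sqrt{2\mathcal E(f)/\|f\|^2}\,|U|$.
* If the Laplacian of an induced subgraph has second eigenvalue below $1/\Gamma$, that subgraph has a cut of weight at most $\sqrt{2/\Gamma}=2^{-10}$ times the size of its smaller side.

Start with $W=V$. We show that whenever (iii) fails, $W$ contains a set $A$ with $\mathcal E(1_A)\le|A|/8$ that is either a single node or induces a subgraph with second eigenvalue at least $1/\Gamma$. We make $A$ a cluster, remove it from $W$, and repeat. At termination, (i) and (iii) hold. So does (ii), because the induced subgraphs share no edges.

Suppose then that (iii) fails, so that $r\ge1$. Let $Q$ project onto the eigenvectors of $B_{WW}$ with eigenvalues at most $1/4$, extended by zero. Then $\operatorname{rank}Q<2r$, and
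$$f^TQf\ge\|f\|^2-4\mathcal E(f)\qquad\text{for }f\text{ supported on }W.\tag{21}$$
Write $Q(A)=\sum_{v\in A}Q_{vv}$.

*Step 1: the spectral embedding has large correlations.* Let $p_v\in\mathbb R^r$ list the values at $v$ of the $r$ low orthonormal eigenvectors, with $p_v=0$ outside $W$. Then
$$\sum_vp_vp_v^T=I,\qquad\sum_{u<v}c_{uv}\|p_u-p_v\|^2\le\epsilon_0r.$$
Let $m_v=\|p_v\|^2$. Let $\kappa_{uv}$ be the cosine of the angle between $p_u$ and $p_v$, taken to be zero if either vanishes. For $p_v\ne0$,
$$\sum_um_u\kappa_{uv}^2=1,\qquad\text{so}\qquad\sum_{u:\,|\kappa_{uv}|>1/6}m_u\le36.\tag{22}$$

Let $\Theta_{uv}=\|p_u\|\|p_v\|\kappa_{uv}^2$. This is the Gram matrix of the matrices $p_vp_v^T/\|p_v\|$, so it is PSD, and its trace is $r$. Since $1-\kappa^2\le2(1-\kappa)$,
$$\Theta_{uu}+\Theta_{vv}-2\Theta_{uv}\le2\|p_u-p_v\|^2 .$$
Hence $\operatorname{Tr}(B\Theta)\le2\epsilon_0r$, and (21) gives $\operatorname{Tr}(Q\Theta)\ge(1-8\epsilon_0)r$. By the Cauchy–Schwarz inequality,
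$$\sum_{u,v}m_um_v\kappa_{uv}^4=\operatorname{Tr}\Theta^2\ge\frac{(1-8\epsilon_0)^2r^2}{2r}\ge\frac{4r}9.\tag{23}$$

*Step 2: localization.* For each $u$ with $m_u>0$, define $f_u(v)=\|p_v\|(|\kappa_{uv}|-1/6)_+$. Then $0<\|f_u\|^2\le1$. From $\kappa^4\le\kappa^2/9+4(|\kappa|-1/6)_+^2$, (22), and (23),
$$\sum_um_u\|f_u\|^2\ge r/12.$$

For two nodes $v,v'$, put $d=p_v-p_{v'}$. Then $|f_u(v)-f_u(v')|\le|p_u^Td|/\|p_u\|+\|d\|/6$. By (22), the left side is nonzero only for a set of $u$ of total mass at most $72$. Therefore $\sum_um_u(f_u(v)-f_u(v'))^2\le6\|d\|^2$. Summing over edges, and using (22) once more for the supports, gives
$$\sum_um_u\mathcal E(f_u)\le6\epsilon_0r,\qquad\sum_um_uQ(\operatorname{supp}f_u)\le36\operatorname{Tr}Q\le72r.$$
Consequently, some $u$ satisfies
$$\frac{\mathcal E(f_u)}{6\epsilon_0}+\frac{Q(\operatorname{supp}f_u)}{72}\le24\|f_u\|^2 .$$
The first form of Cheeger's inequality now yields a set $U\subseteq W$ with $Q(U)\le1728<2^{11}$ and $\mathcal E(1_U)\le\sqrt{288\epsilon_0}\,|U|\le|U|/32$.

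*Step 3: splitting.* Starting from $U$, repeatedly split any non-singleton part of size at least $2^{-13}|U|$ whose induced second eigenvalue is below $1/\Gamma$. Use the second form of Cheeger's inequality, and charge the cut to the nodes on its smaller side. Each node is charged at most $14$ times, so the final parts satisfy
$$\sum_A\mathcal E(1_A)\le\big(1/32+28\cdot2^{-10}\big)|U|\le|U|/16.$$
The parts with $\mathcal E(1_A)\le|A|/8$ therefore cover at least half of $U$. By (21), each of them has $Q(A)\ge1_A^TQ1_A/|A|\ge1/2$, so there are at most $2^{12}$ of them. One of them thus has size at least $2^{-13}|U|$. Since it was not split, it is the required cluster. ∎

## Appendix B: The Algorithm in Lemma 2

We follow the local stationarity argument of [20], which needs no bound on mixing times. On stratified sets, define
$$\nu(S)\propto\det(M_{SS})\operatorname{Tr}(M/S),\qquad\varphi_i(S)=\frac{\operatorname{Tr}[(D_{U_i}-2P_i)(M/S)]}{\operatorname{Tr}(M/S)}\in[-1,1].$$
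By (6), $\mathbb E_\nu[\varphi_i\mid S\setminus U_i]\ge0$.

Start from any stratified set. At each step, choose a cell $i$ uniformly and resample $S\cap U_i$ from its conditional law under $\nu$. Call this update $\mathcal R_i$. To implement it, let $A=S\setminus U_i$ and $G=M/A$. The conditional weight of $T\subseteq U_i$ is
$$\det(G_{TT})\operatorname{Tr}(G/T)=\sum_{v\notin A}G_{vv}\det(G/\{v\})_{TT}.$$
So we draw $v$ with probability proportional to $G_{vv}E_{b_i}((G/\{v\})_{U_iU_i})$, and then draw $T$ by volume sampling from $(G/\{v\})_{U_iU_i}$ [24].

Let $\nu_j$ be the law after $j$ steps. There are at most $2^n$ stratified sets, and their weights differ by a factor of at most $\operatorname{cond}(M)^n$. Thus the initial relative entropy satisfies $\mathrm{KL}(\nu_0\|\nu)\le H_0:=n\log(2\operatorname{cond}(M))$. The chain rule gives
$$\mathrm{KL}(\nu_j\|\nu)=\mathrm{KL}(\nu_j\mathcal R_i\|\nu)+\mathrm{KL}(\nu_j\|\nu_j\mathcal R_i).$$
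By convexity and telescoping, the average of $\mathrm{KL}(\nu_j\|\nu_j\mathcal R_i)$ over all cells $i$ and times $j<\ell$ is at most $H_0/\ell$.

Under $\nu_j\mathcal R_i$, the mean of $\varphi_i$ is nonnegative. Pinsker's inequality then shows that, at a uniformly random time $j<\ell$, the function $\varphi=\sum_i\gamma_i\varphi_i$ has mean at least $-\gamma n\sqrt{2H_0/\ell}$. This is at least $-1/16$ when $\ell\ge512\gamma^2n^2H_0$.

Since the cells are disjoint, $X\preceq\gamma I$ and so $\varphi\le\gamma$. Hence $\varphi\ge-1/8$, which is (5), holds with probability at least $1/(16\gamma+2)$. The condition can be checked directly, and we restart until it holds. ∎

## References

[1] S. Chen, R. Varma, A. Sandryhaila, and J. Kovačević, "Discrete signal processing on graphs: Sampling theory," *IEEE Trans. Signal Process.*, 2015.

[2] G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," arXiv:1511.05118.

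[3] L. F. O. Chamon and A. Ribeiro, "Greedy sampling of graph signals," arXiv:1704.01223.

[4] L. F. O. Chamon and A. Ribeiro, "Approximate supermodularity bounds for experimental design," arXiv:1711.01501.

[5] A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek, "Guarantees for greedy maximization of non-submodular functions with applications," arXiv:1703.02100.

[6] S. Mussmann, "The approximation ratio for the risk of myopic Bayesian active learning for linear regression," arXiv:2607.06642.

[7] S. Mahalanabis and D. Štefankovič, "Subset selection for Gaussian Markov random fields," arXiv:1209.5991.

[8] E. Mackin and S. Patterson, "Submodular optimization for consensus networks with noise-corrupted leaders," arXiv:1712.08212.

[9] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, "Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations," arXiv:2207.06503.

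[10] M. Fornace and M. Lindsey, "An approximation theory for Markov chain compression," arXiv:2506.22918.

[11] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," arXiv:1802.08318.

[12] M. Dereziński, F. Liang, and M. W. Mahoney, "Bayesian experimental design using regularized determinantal point processes," arXiv:1906.04133.

[13] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, 2006.

[14] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," in *SODA*, 2012.

[15] M. Dereziński, R. Khanna, and M. W. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," in *NeurIPS*, 2020.

[16] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multi-way spectral partitioning and higher-order Cheeger inequalities," arXiv:1111.1055.

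[17] R. Kannan, S. Vempala, and A. Vetta, "On clusterings: Good, bad and spectral," *J. ACM*, 2004.

[18] S. Oveis Gharan and L. Trevisan, "Partitioning into expanders," arXiv:1309.3223.

[19] L. E. Celis, V. Keswani, D. Straszak, A. Deshpande, T. Kathuria, and N. K. Vishnoi, "Fair and diverse DPP-based data summarization," in *ICML*, 2018.

[20] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, "Locally stationary distributions: A framework for analyzing slow-mixing Markov chains," in *FOCS*, 2024.

[21] H. P. Wynn, "The sequential generation of D-optimum experimental designs," *Ann. Math. Statist.*, 1970.

[22] V. Borovitskiy, I. Azangulov, A. Terenin, P. Mostowsky, M. P. Deisenroth, and N. Durrande, "Matérn Gaussian processes on graphs," in *AISTATS*, 2021.

[23] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, 2013.

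[24] A. Deshpande and L. Rademacher, "Efficient volume sampling for row/column subset selection," arXiv:1004.4057.

[25] K. Jogdeo and S. M. Samuels, "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation," *Ann. Math. Statist.*, 1968.

[26] A. Das and D. Kempe, "Algorithms for subset selection in linear regression," in *STOC*, 2008.
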